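Claude

*Autonomous unpublished manuscript*

Article

# Computing the Resolvent of Composed Definable Operators without Constraint Qualifications

**Abstract:** Convergence theorems for computing the resolvent of $A^*TA$, with $T$ maximally monotone, normally require a dual solution. We remove this requirement when $T$ acts on $\mathbb R^m$ and is definable in an o-minimal structure, for instance when it is semi-algebraic. Suppose that the range of $A$ meets the domain of $T$, and that the relaxation parameters are non-summable and stay away from their upper limit. Then the standard fixed point iteration converges for every datum and every metric. Its limit is the resolvent of the variational composition, which is a maximally monotone extension of $A^*TA$. We also bound the 2-variation of the iterates, uniformly over each definable family of operators. The Dykstra-like and Douglas–Rachford algorithms for the resolvent of a sum likewise converge for two definable operators with intersecting domains. The hypothesis is sharp: the iteration converges on all feasible problems definable in an expansion of the real field if and only if the closed definable sets generate an o-minimal structure. For arbitrary feasible operators in the plane, no algorithm whose iterates depend continuously on $T$ always converges and is also correct whenever $A^*TA$ is maximal.

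## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $T:H_2\to2^{H_2}$ be maximally monotone. Let $U$ be a bounded, self-adjoint, strongly positive operator on $H_1$. Given $x\in H_1$, we consider the problem

$$\text{find } u\in H_1\quad\text{such that}\quad x\in u+U^{-1}A^*T(Au).\tag{1}$$

Fukushima [1] gave formulas for its solution when $U=I$ and $AA^*$ is invertible. For general $A$, a fixed point method was introduced by Micchelli et al. [2] for subdifferentials and by Moudafi [3] for monotone operators. Yang, Tang and Zhu [4] allowed an arbitrary metric $U$ and studied the iteration

$$u_k=x-\lambda U^{-1}A^*y_k,\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_k\big(I-J_{\frac1\lambda T}\big)(y_k+Au_k).\tag{2}$$

They proved that $u_k$ converges strongly under the standing assumption that $A^*TA$ is maximally monotone. This assumption supplies a fixed point for the dual variable $y_k$, and the analysis rests on that fixed point. The algorithms for the resolvent of a sum in [5–8] similarly require a dual solution when the operators are merely monotone. Without a constraint qualification, problem (1) may have no solution, and $y_k$ may escape to infinity.

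More is known for subdifferentials. Boyle and Dykstra [9] showed that Dykstra's algorithm converges whenever the sets intersect, and this was extended to convex functions with intersecting domains in [5,6]. Ryu et al. [10] studied the Douglas–Rachford method for convex problems without dual solutions. These arguments use objective values, which a general monotone operator does not have.

There is, however, a candidate for the limit. Attouch, Baillon and Théra [11] defined the variational sum through Yosida approximations, and Pennanen, Revalski and Théra [12] defined the variational composition $(A^*TA)_v$ in the same way; see also [13].

In this paper, we ask whether (2) converges under the feasibility condition

$$R(A)\cap Dom(T)\neq\emptyset,\tag{3}$$

which says only that the graph of $A^*TA$ is not empty. We obtain the following answers.

- If $H_2=\mathbb R^m$ and $T$ is definable in an o-minimal structure, then $(A^*TA)_v$ is maximally monotone. Under the parameter conditions (15), $u_k$ converges to its resolvent in the metric $U$ (Theorem 2). This covers operators described by polynomials, exponentials and logarithms.
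- In the same setting, $u_k$ makes $O(\varepsilon^{-2})$ successive jumps of size $\varepsilon$. The bound is uniform over definable families and involves neither a qualification constant nor a dual solution. A uniform rate is impossible even for linear $T$, so we use a variation bound instead, as is customary in ergodic theory [14].
- Among expansions of the real field, o-minimality of the closed definable sets is also necessary (Theorem 3). No other algorithm depending continuously on $T$ handles all feasible operators (Theorem 4).

The usual use of o-minimality in optimization, through the Kurdyka–Łojasiewicz inequality [15], needs a potential and a bounded sequence. We have neither. We borrow instead from stochastic games. Bewley and Kohlberg [16] constructed approximate solutions of a semi-algebraic recursion, and Bolte, Gaubert and Vigeral [17] compared the iterates of a definable non-expansive map with a regularized path. Such comparisons locate $y_k$ only up to an unbounded error, whereas we need $A^*y_k$ up to $o(1)$.

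To close this gap, we start an auxiliary orbit at every time $2^j$. Consecutive orbits stay within $O(2^{j/2})$ of each other and move with speed $O(2^{-j/2})$. The product of these two numbers bounds the squared distance between their primal outputs, so each scale contributes $O(1)$. Two corrections of the regularized path make the contributions summable.

The paper is organized as follows. Section 2 collects definitions and lemmas. Section 3 proves an abstract theorem, applies it to (2), and shows that definability is needed. Section 4 treats sums of operators, and Section 5 concludes.

## 2. Preliminaries

We refer to [18] for monotone operator theory. We write $J_T=(I+T)^{-1}$, ${}^\mu T=(I-J_{\mu T})/\mu$, ${}^0T=T$ and $\|u\|_U^2=\langle u,Uu\rangle$. Recall that $p={}^\mu Ta$ if and only if $p\in T(a-\mu p)$, for $\mu>0$.

The graph of the *variational composition* $(A^*TA)_v$ consists of all strong limits, as $\mu\downarrow0$, of families $(a_\mu,A^*\,{}^\mu T Aa_\mu)$. The *variational sum* $S+_vT$ is defined in the same way from the graphs of ${}^\nu S+{}^{\nu'}T$, where $\nu,\nu'\ge0$ and $0<\nu+\nu'\to0$. Both operators are monotone.

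An *expansion of the real field* is a sequence of Boolean algebras of subsets of $\mathbb R^n$, $n\ge1$, that contains the semi-algebraic sets and is stable under products and coordinate projections. Its members are called *definable*. A map or an operator is definable if its graph is. A family indexed by finitely many real parameters is definable if its joint graph is.

An expansion is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. It is *polynomially bounded* if every definable function of one variable is eventually bounded by a power. Inverses, derivatives and suprema of definable families are definable. The maximally monotone operators on $\mathbb R^m$ whose graphs are described by at most $D$ polynomials of degree at most $D$ form a semi-algebraic family.

**Lemma 1.** ([19]) *In an o-minimal structure, the following hold.*

*(i) For every definable family of functions $(0,\infty)\to\mathbb R$, there is $N$ such that each member is $C^2$ and monotone on each component of the complement of some set of at most $N$ points. In particular, bounded definable curves converge at infinity.*

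*(ii) If the structure is polynomially bounded, then every definable function tending to $0$ at infinity is $O(t^{-\kappa})$ for some $\kappa>0$.*

**Lemma 2.** *Let $\mathfrak R$ be an expansion of the real field.*

*(i)* ([20]) *If every definable open subset of $\mathbb R$ has finitely many components, then the closed definable sets generate an o-minimal structure.*

*(ii)* ([21]) *If $D\subset\mathbb R$ is definable, closed and discrete, and some definable map $D^n\to\mathbb R$ has somewhere dense image, then $\mathbb Z$ is definable.*

The *2-variation* of a sequence $f=\{f_k\}$ in a Hilbert space is the seminorm

$$V_2(f)=\sup_{n_0<n_1<\cdots}\Big(\sum_l\|f_{n_{l+1}}-f_{n_l}\|^2\Big)^{1/2}.$$

The next lemma is an elementary relative of the Besov embedding of Bergh and Peetre [22].

**Lemma 3.** *We have $V_2(f)^2\le2\sum_k(\|f_k\|+\|f_{k+1}\|)\|f_{k+1}-f_k\|$.*

**Proof.** Let $\Psi(a)=\|a\|a$. Then

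$$2(\Psi(a)-\Psi(b))=(\|a\|+\|b\|)(a-b)+(\|a\|-\|b\|)(a+b).$$

Taking the inner product with $a-b$ gives the first inequality below, and taking norms gives the second:

$$\tfrac12\|a-b\|^2\le\|\Psi(a)-\Psi(b)\|\le(\|a\|+\|b\|)\|a-b\|.$$

Now apply the triangle inequality to the sequence $\Psi(f_k)$. □

**Lemma 4.** *Let $S$ be maximally monotone on $H_1$, and let $\mu>0$. Put $v_\mu=J_{S+A^*\,{}^\mu TA}\,x$ and $p_\mu={}^\mu TAv_\mu$. If*

$$s\in Sa,\qquad p\in T\big(Aa-\mu(p+f)\big),\qquad a+s+A^*p=x+e,\tag{4}$$

*then $\|a-v_\mu\|^2+\mu\|p-p_\mu\|^2\le\|e\|^2+\mu\|f\|^2$.*

**Proof.** The pair $(v_\mu,p_\mu)$ satisfies (4) with $e=f=0$. Adding the monotonicity inequalities for $S$ and $T$ gives

$$\|a-v_\mu\|^2+\mu\|p-p_\mu\|^2\le\langle e,a-v_\mu\rangle-\mu\langle f,p-p_\mu\rangle.$$

The Cauchy–Schwarz inequality finishes the proof. □

## 3. Computing the Resolvent without a Qualification Condition

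### 3.1. Orbits of a Dissipative Pair

We call $G:\mathbb R^m\to\mathbb R^m$ and $P:\mathbb R^m\to\mathbb R^n$ a *dissipative pair* if, for all $y,y'$,

$$\max\{\|Gy-Gy'\|^2,\|Py-Py'\|^2\}\le\langle y-y',Gy-Gy'\rangle.\tag{5}$$

Both maps are then non-expansive. We do not assume that $G$ has a zero.

Fix $\delta>0$ and steps $0<\gamma_k\le2-\delta$ such that $t_k:=2+\sum_{l<k}\gamma_l\to\infty$. An *orbit* is a sequence satisfying $y_{k+1}=y_k-\gamma_kGy_k$ from some starting index on. The *regularized path* is $\zeta(t)=(I+2tG)^{-1}0$, so that $G\zeta(t)=-\zeta(t)/(2t)$. We set

$$\omega(\tau)=\sup_{t,t'\ge\tau}\Big\|\frac{\zeta(t)}{\sqrt t}-\frac{\zeta(t')}{\sqrt{t'}}\Big\|.$$

**Lemma 5.** *Let $y$ and $y'$ be orbits defined for $k\ge l$. Put $D=\|y_l-y'_l\|$ and $B=\|Gy_l\|+\|Gy'_l\|$.*

*(i) The sequences $\|y_k-y_k'\|$ and $\|Gy_k\|$ are nonincreasing, and*

$$\delta\sum_{k\ge l}\gamma_k\langle y_k-y'_k,Gy_k-Gy'_k\rangle\le D^2,\qquad\delta\sum_{k\ge l}\frac{\|Py_{k+1}-Py_k\|^2}{\gamma_k}\le\|Gy_l\|^2.\tag{6}$$

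*(ii) Let $f_k=Py_k-Py'_k$ for $k\ge l$ and $f_k=0$ for $k<l$. Then $\sup_k\|f_k\|^2\le DB$ and $V_2(f)^2\le C(DB+B^2)$, where $C$ depends only on $\delta$.*

**Proof.** (i) By (5),

$$\|y_{k+1}-y'_{k+1}\|^2\le\|y_k-y'_k\|^2-\gamma_k(2-\gamma_k)\langle y_k-y'_k,Gy_k-Gy'_k\rangle.$$

With $q_k=\langle y_{k+1}-y_k,Gy_{k+1}-Gy_k\rangle$, we also have

$$\|Gy_{k+1}\|^2=\|Gy_k\|^2-\frac{2q_k}{\gamma_k}+\|Gy_{k+1}-Gy_k\|^2\le\|Gy_k\|^2-\frac{\delta q_k}{\gamma_k}.$$

Since $q_k\ge\|Py_{k+1}-Py_k\|^2$, summation proves (i).

(ii) The first bound follows from (5) and (i). By (5) and (6),

$$\sum_{k\ge l}\gamma_k\|f_k\|^2\le\frac{D^2}\delta,\qquad\sum_{k\ge l}\frac{\|f_{k+1}-f_k\|^2}{\gamma_k}\le\frac{B^2}\delta.$$

Apply Lemma 3, using $\|f_{k+1}\|\le\|f_k\|+\|f_{k+1}-f_k\|$ and the Cauchy–Schwarz inequality. The jump at the index $l$ contributes at most $2DB$. □

For the rest of this subsection, $(G,P)$ belongs to a family $\mathcal F$ of dissipative pairs that is definable in an o-minimal structure. The letter $C$ denotes constants depending only on $\mathcal F$ and $\delta$. For $j\ge1$, let $k_j$ be the first index with $t_k\ge2^j$. Then $k_1=0$, $k_j<k_{j+1}$, and $t_k\in[2^j,2^{j+2}]$ for $k_j\le k\le k_{j+1}$.

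**Lemma 6.** *Suppose that $\|\zeta(t)\|\le\sqrt t$ and $\|P\zeta(t)\|\le1$ for $t\ge1$. Let $i\ge1$ be an integer and let $\eta=\omega(2^i)+2^{-i}$. There are a curve $z:[2^i,\infty)\to\mathbb R^m$ and numbers $\rho_j\in(0,\eta]$, with $\sum_{j\ge i}\sqrt{\rho_j}\le C\sqrt\eta$, such that the following hold.*

*(i) $\|z(t)\|\le C\sqrt t$, $\|Gz(t)\|\le C/\sqrt t$ and $\|Pz(t)-P\zeta(t)\|\le C\sqrt\eta$. The total variation of $Pz$ is at most $C$.*

*(ii) For $j\ge i$, the orbit $y^j$ with $y^j_{k_j}=z(t_{k_j})$ satisfies*

$$\|y^j_k-z(t_k)\|\le C2^{j/2}\rho_j\qquad(k_j\le k\le k_{j+1}).$$

**Proof.** *Step 1: two corrections of the path.* Put $G_tY=\sqrt t\,G(\sqrt t\,Y)$. This map is monotone and continuous, so $R_t=(\frac12I+G_t)^{-1}$ is everywhere defined and 2-Lipschitz. Write $\dot Y=t\,dY/dt$ for the derivative with respect to $\log t$, and set it to zero where it does not exist. Define

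$$Y_0(t)=R_t0=\zeta(t)/\sqrt t,\qquad Y_1(t)=R_t(-\dot Y_0(t)),\qquad Y_2(t)=R_t(-\dot Y_1(t)).$$

Let $W_0=Y_0-Y_0(2^i)$, $W_1=Y_1-Y_0$ and $W_2=Y_2-Y_1$.

These curves range over definable families. By Lemma 1, there is a set $E\subset[2^i,\infty)$, containing $2^i$ and having at most $C$ points, with the following property. On each component of $[2^i,\infty)\setminus E$, the curves $Y_0,Y_1,Y_2$ are $C^2$, and every coordinate of

$$Y_l,\quad\dot W_l,\quad\ddot W_l,\quad P(\sqrt t\,Y_l)\qquad(l=0,1,2)$$

is monotone. Off $E$, the definitions give

$$\|W_0\|\le\eta,\quad\|W_1\|\le2\|\dot W_0\|,\quad\|W_2\|\le2\|\dot W_1\|,\quad\dot Y_2+\tfrac12Y_2+G_tY_2=\dot W_2.\tag{7}$$

*Step 2: each correction gains a logarithm.* Suppose that a real function $\phi$ has a monotone derivative on $[s-h,s+h]$. Then $\phi'(s)$ lies between the two one-sided difference quotients, and hence $|\phi'(s)|\le2h^{-1}\sup_{[s-h,s+h]}|\phi|$.

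Let $d(t)=\operatorname{dist}(\log t,\log E)$. We use this observation in the variable $s=\log t$ with $h=d(t)/2$; on the corresponding interval, $d\ge d(t)/2$. Alternating it with (7), we obtain, for $l=0,1,2$,

$$\|W_l\|\le C\eta d^{-l},\qquad\|\dot W_l\|\le C\eta d^{-l-1},\qquad\|\ddot W_l\|\le C\eta d^{-l-2}.\tag{8}$$

*Step 3: the curve.* Let $Y=Y_2$ where $d\ge1$, let $Y=Y_0$ elsewhere, and put $z=\sqrt t\,Y$. The vector $\frac12Y+G_tY$ equals $-\dot Y_1$ in the first case and $0$ in the second. Thus (8) gives

$$\|Y-Y_0\|\le C\eta,\qquad\|\tfrac12Y+G_tY\|\le C\eta.\tag{9}$$

Since $\eta\le3$, the bounds on $z$ and $Gz$ follow, and (5) gives the bound on $Pz-P\zeta$.

The coordinates of $Y$ and of $Pz$ are piecewise monotone with at most $C$ pieces. Their oscillations are at most $C\eta$ and $C$, respectively. Their total variations therefore obey bounds of the same form. This proves (i).

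*Step 4: the defect of the curve.* Let $e_k=z(t_{k+1})-z(t_k)+\gamma_kGz(t_k)$. Since $I-\gamma_kG$ is non-expansive, the left side in (ii) is at most

$$\Sigma_j:=\sum_{k_j\le k<k_{j+1}}\|e_k\|.$$

We can write

$$e_k=\sqrt{t_{k+1}}\big(Y(t_{k+1})-Y(t_k)\big)+\Big(\sqrt{t_{k+1}}-\sqrt{t_k}-\frac{\gamma_k}{2\sqrt{t_k}}\Big)Y(t_k)+\frac{\gamma_k}{\sqrt{t_k}}\Big(\tfrac12Y(t_k)+G_{t_k}Y(t_k)\Big).$$

The variation bound for $Y$, together with (9) and $2^{-j}\le\eta$, shows that $\Sigma_j\le C2^{j/2}\eta$ for all $j\ge i$.

Now put $d_j=d(2^j)$ and suppose that $d_j\ge3$. On $[2^j,2^{j+2}]$ we then have $d\ge d_j/2\ge1$, so $z=\sqrt t\,Y_2$ there. By (7),

$$z'+Gz=t^{-1/2}\dot W_2,\qquad z''=t^{-3/2}\big(\ddot Y_2-\tfrac14Y_2\big).$$

Taylor's formula and (8) give $\Sigma_j\le C2^{j/2}(\eta d_j^{-3}+2^{-j})$. As $2^i\in E$, we have $d_j\le(j-i)\log2$, and so $2^{-j}\le\eta e^{-d_j}$.

Therefore (ii) holds for every $j\ge i$ with $\rho_j=\eta(1+d_j)^{-3}$. Finally,

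$$\sum_{j\ge i}(1+d_j)^{-3/2}\le\sum_{\tau\in E}\sum_{j\ge i}\big(1+|j\log2-\log\tau|\big)^{-3/2}\le C.\qquad\square$$

We can now prove the abstract theorem.

**Theorem 1.** *Let $(G,P)\in\mathcal F$ and let $\{y_k\}_{k\ge0}$ be an orbit. Suppose that, for some $r>0$,*

$$\|y_0\|\le r,\qquad\|\zeta(t)\|\le r\sqrt t,\qquad\|P\zeta(t)\|\le r\qquad(t\ge1).\tag{10}$$

*Then*

$$V_2(\{Py_k\})\le Cr\tag{11}$$

*and*

$$\|Py_k-P\zeta(t_k)\|\le Cr\,t_k^{-1/16}+C\sqrt{r\,\omega(t_k^{1/8})}.\tag{12}$$

*In particular, $Py_k$ converges to $\lim_{t\to\infty}P\zeta(t)$.*

**Proof.** Replace $(G,P)$ by $(r^{-1}G(r\,\cdot),r^{-1}P(r\,\cdot))$. The rescaled pairs again form a definable family, so we may assume that $r=1$. Then $\|Gy_0\|\le\|G\zeta(1)\|+\|y_0-\zeta(1)\|\le3$, and consequently $\|y_k\|\le3t_k$.

Fix $i\ge1$, and take $z$, $\rho_j$ and $y^j$ from Lemma 6. Let $f^j_k=Py^j_k-Py^{j+1}_k$ for $k\ge k_{j+1}$, and let $f_k^j=0$ otherwise. Let $h_k=Py^j_k-Pz(t_k)$ on the block $k_j\le k<k_{j+1}$. Then

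$$Py^i_k=Pz(t_k)+h_k+\sum_{j\ge i}f^j_k\qquad(k\ge k_i).\tag{13}$$

At the index $k_{j+1}$, Lemma 5 applies to $y^j$ and $y^{j+1}$ with $D\le C2^{j/2}\rho_j$ and $B\le C2^{-j/2}$. Using also (5) for $h$, we obtain

$$\sup_k\|f^j_k\|\le C\sqrt{\rho_j},\qquad V_2(f^j)\le C\big(\sqrt{\rho_j}+2^{-j/2}\big),\qquad\max_{k_j\le k<k_{j+1}}\|h_k\|\le C\sqrt{\rho_j}.\tag{14}$$

*Proof of* (11). Take $i=1$. By (6) and the Cauchy–Schwarz inequality, the total variation of $Py^j_k$ on the $j$-th block is at most $C2^{j/2}\|Gy^j_{k_j}\|\le C$. By Lemma 6 (i), the same holds for $h$.

In the sum of Lemma 3 for $h$, the $j$-th block thus contributes at most $C\sqrt{\rho_j}$. The jump to the next block contributes at most $C(\rho_j+\rho_{j+1})$. Hence $V_2(h)\le C$, and (13) and (14) give $V_2(\{Py^1_k\})\le C$. Lemma 5 (ii), applied to $y$ and $y^1$ at the index $0$, completes the proof of (11).

*Proof of* (12). Fix $k$ and write $t=t_k$. If $t<16$, the left side is at most $\|y_k-\zeta(t)\|\le C$. Otherwise, choose $i$ with $t^{1/8}\le2^i<2t^{1/8}$, so that $t_{k_i}\le t/2$. By (13), (14) and Lemma 6,

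$$\|Py^i_k-P\zeta(t)\|\le C\sqrt\eta\le C\sqrt{\omega(t^{1/8})}+Ct^{-1/16}.$$

It remains to compare $y$ with $y^i$. Both have norm at most $Ct^{1/8}$ at the index $k_i$, so $\|y_k-y_k^i\|\le Ct^{1/8}$.

Let $w$ be the orbit with $w_{k_i}=\zeta(\sqrt t)$. Then $\|w_{k_i}\|\le t^{1/4}$, and $\|Gw_l\|\le t^{-1/4}$ for $l\ge k_i$. If $y'$ denotes either $y$ or $y^i$, then (5) and (6) give

$$\sum_{k_i\le l<k}\gamma_l\|Gy'_l-Gw_l\|^2\le Ct^{1/2}.$$

The steps in this sum add up to at least $t/2$. Hence $\|Gy'_l\|\le Ct^{-1/4}$ for some $l<k$, and the same bound holds at $k$ by Lemma 5 (i). Now (5) yields $\|Py_k-Py^i_k\|^2\le Ct^{1/8}t^{-1/4}$, which proves (12).

The last assertion follows because the bounded definable curves $\zeta(t)/\sqrt t$ and $P\zeta(t)$ converge. □

### 3.2. Convergence of the Fixed Point Iteration

We assume that $\lambda>0$ and that, for some $\delta>0$,

$$\theta:=\lambda\|AU^{-1}A^*\|<2,\qquad0<\alpha_k\le2-\frac\theta2-\delta,\qquad\sum_k\alpha_k=+\infty.\tag{15}$$

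This includes every constant relaxation parameter allowed in [4].

**Theorem 2.** *Let $H_1$ be a real Hilbert space and let $H_2=\mathbb R^m$. Let $T$ be maximally monotone and definable in an o-minimal structure. Assume (3) and (15), and let $\{u_k\}$ be generated by (2). Then the following hold.*

*(i) The operator $M=(A^*TA)_v$ is a maximally monotone extension of $A^*TA$, and $u_k\to J_{U^{-1}M}(x)$ strongly for all $x$ and $y_0$.*

*(ii) The convergence is uniform for $(x,y_0)$ in any bounded set. If the structure is polynomially bounded, the error on this set is $O((\alpha_0+\dots+\alpha_{k-1})^{-\kappa})$ for some $\kappa>0$.*

*(iii) Let $T$ belong to a definable family $\mathcal T$. There is $C$, depending only on $\mathcal T$ and $\delta$, such that, whenever $\bar p\in T(A\bar u)$ and $n_0<n_1<\cdots$,*

$$\sum_l\|u_{n_{l+1}}-u_{n_l}\|_U^2\le C\Big(\|x-\bar u-U^{-1}A^*\bar p\|_U^2+\frac1\lambda\|\lambda y_0-\bar p\|^2\Big).\tag{16}$$

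**Proof.** *Step 1: reduction.* In the inner product induced by $U$, the adjoint of $A$ is $U^{-1}A^*$. The orthogonal projections of $u_k$ and of

$$v_\mu:=J_{U^{-1}A^*\,{}^\mu TA}(x)$$

onto $\ker A$ both equal that of $x$. To prove (16), (ii) and the relation $\lim_k u_k=\lim_{\mu\downarrow0}v_\mu$, we may therefore discard this component. Thus we assume in Steps 2–4 that $U=I$ and $H_1=\mathbb R^n$ with $n\le m$.

*Step 2: the dissipative pair.* Put

$$u(y)=x-\lambda A^*y,\qquad g(y)=J_{\frac1\lambda T}(y+Au(y))-Au(y).$$

Then $y_{k+1}=y_k-\alpha_kg(y_k)$ and

$$\lambda(y-g(y))\in T(Au(y)+g(y)).\tag{17}$$

Let $\Delta$ denote a difference between two points, and put $a=\|\Delta g\|$, $b=\lambda^{-1/2}\|\Delta u\|$ and $\beta=1-\theta/4\in(\frac12,1]$. The monotonicity of $T$ gives

$$\langle\Delta y,\Delta g\rangle\ge a^2+\langle\Delta g,A\Delta u\rangle+b^2\ge a^2-\sqrt\theta\,ab+b^2\ge\beta\max\{a^2,b^2\}.$$

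Take $\bar p\in T(A\bar u)$, which is possible by (3), and put $\bar y=\bar p/\lambda$ and $\bar x=\bar u+A^*\bar p$. Then

$$Gy=\beta g(\bar y+y),\qquad Py=\beta\lambda^{-1/2}\big(u(\bar y+y)-\bar u\big)$$

is a dissipative pair. The sequence $y_k-\bar y$ is an orbit with steps $\gamma_k=\alpha_k/\beta\le2-\delta$. As $T\in\mathcal T$ and $A,\lambda,x,\bar u,\bar p$ vary, these pairs form a definable family for each $n\le m$.

*Step 3: the regularized path.* Put $\varepsilon=1/(2\beta t)$ and $\hat u(t)=u(\bar y+\zeta(t))$. Since $g(\bar y+\zeta)=-\varepsilon\zeta$, relation (17) becomes

$$p:=\bar p+\lambda(1+\varepsilon)\zeta\in T(A\hat u-\varepsilon\zeta).\tag{18}$$

Apply monotonicity to (18) for two data $x,x'$ at the same time $t$. As $\lambda A^*\Delta\zeta=\Delta x-\Delta\hat u$, we get

$$\|\Delta\hat u\|^2+\lambda\varepsilon\|\Delta\zeta\|^2\le\langle\Delta x,\Delta\hat u\rangle.$$

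Hence

$$\|\Delta\hat u\|\le\|\Delta x\|,\qquad\|\Delta\zeta\|\le\sqrt{t/\lambda}\,\|\Delta x\|.\tag{19}$$

For the datum $\bar x$ we have $g(\bar y)=0$, so $\zeta=0$ and $\hat u=\bar u$. Thus (10) holds for every $r>\lambda^{-1/2}\|x-\bar x\|+\|y_0-\bar y\|$. Theorem 1 gives (16), and shows that $u_k\to u_\infty:=\lim_{t\to\infty}\hat u(t)$.

By (19), $\hat u(t)$ and $\zeta(t)/\sqrt t$ are Lipschitz in $x$, uniformly in $t$. They therefore converge uniformly on each ball. The suprema of $\omega(t)$ and of $\|\hat u(t)-u_\infty\|$ over such a ball are definable functions of $t$ tending to zero. Now (12) and Lemma 1 (ii) prove (ii).

*Step 4: comparison with the Yosida approximation.* Put $\mu=\varepsilon/(\lambda(1+\varepsilon))$. By (18),

$$p\in T\big(A\hat u-\mu(p-\bar p)\big),\qquad\hat u+A^*p=x+\lambda\varepsilon A^*\zeta.$$

Lemma 4 with $S=0$ gives

$$\|\hat u(t)-v_\mu\|^2\le\|\lambda\varepsilon A^*\zeta\|^2+\mu\|\bar p\|^2=O(1/t).$$

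Every small $\mu>0$ arises in this way, so $v_\mu\to u_\infty$ as $\mu\downarrow0$.

*Step 5: the limit operator.* Return to the original space and metric. Since $U(x-v_\mu)=A^*\,{}^\mu TAv_\mu$, the definition of $M$ gives $U(x-u_\infty)\in Mu_\infty$. As $x$ is arbitrary, $U+M$ is surjective. Hence $M$ is maximally monotone and $u_\infty=J_{U^{-1}M}(x)$.

Finally, for $x=\bar u+U^{-1}A^*\bar p$ and $y_0=\bar p/\lambda$, we have $u_k=\bar u$ for all $k$. Therefore $A^*\bar p\in M\bar u$, so $M$ extends $A^*TA$. □

**Remark 1.** The operator $M$ does not depend on $U$, $\lambda$ or $\{\alpha_k\}$. The constant in (16) does not depend on $H_1$, $A$, $U$ or $\lambda$, and $(\bar u,\bar p)$ is any feasible pair. Thus (16) also controls problems that are qualified but nearly degenerate. No rate can be uniform in this way. Indeed, let $Au=(u,0)\in\mathbb R^2$, $U=\lambda=\alpha_k=1$ and $y_0=0$, and let $T$ be the normal cone of a line at angle $\phi$ to $R(A)$. Then $u_k=x\cos^{2k}\phi$.

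### 3.3. Necessity of Definability

The examples in this subsection have $H_1=\mathbb R$, $H_2=\mathbb R^2$, $Au=(u,0)$, $U=I$ and $x=1$. Let $c:(0,\infty)\to[3,\frac72]$ and $q:(0,\infty)\to(0,\infty)$ be locally Lipschitz, with

$$q'\ge1,\qquad|qc'|\le1\quad\text{almost everywhere}.\tag{20}$$

Define

$$F(a,\tau)=\big(c(\tau)a,\,-a^2/q(\tau)\big)\qquad(\tau>0).$$

The quadratic form of the Jacobian of $F$ in the direction $(\xi,\sigma)$ is

$$c\xi^2+(qc'-2)\xi\chi+q'\chi^2\ge3\xi^2-3|\xi\chi|+\chi^2\ge0,\qquad\chi=a\sigma/q.$$

Hence $F$ is monotone.

**Lemma 7.** *Let $q(\tau)=\tau$. Let $T_c=F$ for $\tau>0$, let $T_c(0,0)=\{0\}\times(-\infty,0]$, and let $T_c$ be empty elsewhere. Then $T_c$ is maximally monotone and satisfies (3). For $\lambda=\alpha_k=1$ and $y_0=0$, the sequence $\{u_k\}$ converges if and only if $c$ has a limit at $0$.*

**Proof.** For $s\ge0$ we have $\langle(a,\tau),F(a,\tau)+(0,s)\rangle=(c(\tau)-1)a^2+s\tau\ge0$. So $T_c$ is monotone.

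Let $((a_0,\tau_0),(v,w))$ be monotonically related to its graph. Testing against $T_c(0,0)$ gives $\tau_0\ge0$. If $\tau_0>0$, the continuity of $F$ gives $(v,w)=F(a_0,\tau_0)$. If $\tau_0=0$, then

$$(a-a_0)(c(\tau)a-v)-a^2-\tau w\ge0\qquad(a\in\mathbb R,\ \tau>0).$$

Taking $a=a_0$ and $\tau\to0$ gives $a_0=0$. Taking $a=0$ then gives $w\le0$. Letting $\tau\to0$ gives $av\le3a^2$ for all $a$, so $v=0$. Thus $T_c$ is maximal.

Write $y_k=(1-u_k,-s_k)$ and $(a_k,\tau_k)=J_{T_c}(1,-s_k)$. This point is not the origin, so (2) reads

$$u_{k+1}=a_k=\frac1{1+c(\tau_k)},\qquad s_{k+1}=s_k+\tau_k=\frac{a_k^2}{\tau_k}.$$

It follows that $a_k^2\le s_{k+1}^2-s_k^2\le2a_k^2$. Hence $s_k$ has order $\sqrt k$, and $\tau_k\to0$. Since $J_{T_c}$ is non-expansive, $|a_{k+1}-a_k|\le\tau_k\to0$, and therefore $\tau_{k+1}/\tau_k\to1$.

By (20), $c$ is Lipschitz in $\log\tau$. So the cluster values of $c(\tau_k)$ are exactly those of $c$ at $0$. □

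For every such $c$, the graph of $A^*T_cA$ is $\{(0,0)\}$. Constant functions $c$ therefore show that the limit in Theorem 2 is not determined by $A^*TA$ or by its closure.

**Theorem 3.** *For an expansion $\mathfrak R$ of the real field, the following are equivalent.*

*(i) The closed definable sets generate an o-minimal structure.*

*(ii) The sequence $\{u_k\}$ converges whenever $T$ is a definable maximally monotone operator on some $\mathbb R^m$ and (3) and (15) hold.*

**Proof.** Maximally monotone operators have closed graphs, so (i) implies (ii) by Theorem 2.

Suppose that (i) fails. By Lemma 2 (i) and a semi-algebraic change of variable, some definable open subset of $(0,1)$ has infinitely many components. Their lengths form a definable set $L=\{\ell_1>\ell_2>\cdots\}$ with $\ell_n\to0$.

If $\ell_n/\ell_{n+1}\to1$, the quotients of elements of the closed discrete set $\{1/\ell_n\}$ are dense in $(1,\infty)$. By Lemma 2 (ii), $\mathbb Z$ is then definable. So is every arithmetical set, and we may replace $L$ by $\{2^{-n}:n\ge1\}$. In all cases, we may thus assume that $\limsup\ell_n/\ell_{n+1}>1$.

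The definable function

$$c(\tau)=3+\frac{\operatorname{dist}(\tau,L)}{2\tau}$$

takes values in $[3,\frac72]$ and satisfies $|\tau c'|\le1$. It equals $3$ on $L$, but does not tend to $3$ along the midpoints $(\ell_n+\ell_{n+1})/2$. By Lemma 7, (ii) fails. □

The failure is not specific to (2). Let $\mathcal M$ be the set of maximally monotone operators on $\mathbb R^2$ with $0\in T0$, all of which satisfy (3). Give $\mathcal M$ the topology of pointwise convergence of resolvents. By the theorems of Minty and Arzelà–Ascoli, it is compact and metrizable. Any output obtained from finitely many resolvent evaluations and continuous operations is a continuous function on $\mathcal M$.

**Theorem 4.** *Let $\Phi_k:\mathcal M\to\mathbb R$ be continuous. Suppose that $\Phi_k(T)\to J_{A^*TA}(1)$ for every semi-algebraic $T\in\mathcal M$ such that $A^*TA$ is maximally monotone. Then $\{\Phi_k(T)\}$ diverges for some $T\in\mathcal M$.*

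**Proof.** Let $N$ be the normal cone operator of the half-plane $\{\tau\ge0\}$. Let $\mathcal S$ consist of the operators $F+N$ for which $c$ and $q$ are continuous and piecewise affine on $[0,\infty)$, with finitely many pieces, satisfy (20), and have $q(0)>0$. A continuous monotone map on a closed convex set plus the normal cone of that set is maximally monotone [23]. So $\mathcal S\subset\mathcal M$. Each $T\in\mathcal S$ is semi-algebraic, and $A^*TA=c(0)I$.

Fix $T\in\mathcal S$, $c_*\in\{3,\frac72\}$ and $0<\varepsilon\le q(0)$. Modify $c$ and $q$ on $[0,2\varepsilon]$ by affine interpolation of

$$\tilde q(0)=\varepsilon,\quad\tilde q(\varepsilon)=2\varepsilon,\quad\tilde q(2\varepsilon)=q(2\varepsilon),\qquad\tilde c(0)=c_*,\quad\tilde c(\varepsilon)=\tilde c(2\varepsilon)=c(2\varepsilon).$$

On $[0,\varepsilon]$ we have $\tilde q'=1$, $\tilde q\le2\varepsilon$ and $|\tilde c'|\le1/(2\varepsilon)$. On $[\varepsilon,2\varepsilon]$ we have $\tilde c'=0$ and $\tilde q'\ge q(0)/\varepsilon\ge1$. So (20) persists, and we obtain $T_\varepsilon\in\mathcal S$ that agrees with $T$ on $\{\tau>2\varepsilon\}$.

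Any cluster point $T'$ of $T_\varepsilon$ as $\varepsilon\to0$ has its domain in the closed half-plane and extends $F$ there. By maximality, $T'=T'+N\supset T$, so $T'=T$. Thus $T_\varepsilon\to T$.

Suppose that $\Phi_k$ converges everywhere. Its limit then equals $1/4$ on one dense subset of the compact set $\overline{\mathcal S}$, and $2/9$ on another. By Baire's theorem, however, a pointwise limit of continuous functions on $\overline{\mathcal S}$ has a point of continuity. This is a contradiction. □

## 4. Applications

We first consider a finite sum. Let $T_1,\dots,T_l$ be maximally monotone on $\mathbb R^n$, definable in one o-minimal structure, and with a common point in their domains. Take $T=T_1\times\dots\times T_l$ and $Au=(u,\dots,u)$. Then (2) is the parallel algorithm of [4]. Under (15), Theorem 2 shows that it converges for every $x$ to $J_{U^{-1}M}(x)$, where $M$ is the graph limit of $\sum_i{}^\mu T_i$.

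For two operators $S$ and $T$, Theorem 1 also applies to other methods. After its first step, the Dykstra-like algorithm of [5] can be written as

$$a_k=J_S(x-y_k),\qquad b_k=J_T(y_k+a_k),\qquad y_{k+1}=y_k+a_k-b_k.\tag{21}$$

Next, let $\tilde Sa=Sa+\frac12(a-x)$ and $\tilde Tb=Tb+\frac12(b-x)$. The Douglas–Rachford method for these strengthened operators, which underlies the algorithms in [7,8], is

$$a_k=J_{\sigma\tilde S}\,y_k,\qquad b_k=J_{\sigma\tilde T}(2a_k-y_k),\qquad y_{k+1}=y_k-\gamma_k(a_k-b_k).\tag{22}$$

Here $\sigma>0$, $\gamma_k>0$, $\sup_k\gamma_k<2$ and $\sum_k\gamma_k=+\infty$.

**Theorem 5.** *Let $S$ and $T$ be maximally monotone on $\mathbb R^n$ and definable in one o-minimal structure, with $Dom(S)\cap Dom(T)\neq\emptyset$. Then $S+_vT$ is maximally monotone. For all $x$ and $y_0$, the sequence $\{a_k\}$ of (21), and that of (22), has finite 2-variation and converges to $J_{S+_vT}(x)$.*

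**Proof.** We use Lemma 4 with $A=I$, and allow constants to depend on the data. A common point of the domains satisfies (4) with $f=-p$ and with $e$ independent of $\mu$. Hence $v_\mu$ and $\sqrt\mu\,p_\mu$ stay bounded as $\mu\downarrow0$. Being definable, $v_\mu$ converges to some $v$.

Consider any solutions of (4), for small $\mu$, such that

$$\|e\|\le C\mu(1+\|a\|+\|p\|),\qquad\|f\|\le C(1+\|a\|+\mu\|p\|).\tag{23}$$

For $X=\|a-v_\mu\|^2+\mu\|p-p_\mu\|^2$, Lemma 4 gives $X\le C\mu(1+X)$. Consequently,

$$a\to v\quad\text{and}\quad\|p\|=O(\mu^{-1/2})\qquad(\mu\downarrow0).\tag{24}$$

*The variational sum.* Let $u=J_{{}^\nu S+{}^{\nu'}T}(x)$ and $\mu=\nu+\nu'$. Then $u+s+p=x$ with $s\in S(u-\nu s)$ and $p\in T(u-\nu'p)$. This is (4) with

$$a=u-\nu s,\qquad e=-\nu s,\qquad f=\frac\nu\mu(u-x).$$

Since $(1+\nu)s=x-a-p$, condition (23) holds. So $u=a-e\to v$, and $x-v\in(S+_vT)v$. As $x$ is arbitrary, $S+_vT$ is maximally monotone and $v=J_{S+_vT}(x)$.

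*The algorithm* (21). Regard $a$ and $b$ as functions of $y$. We have $s=x-y-a\in Sa$ and $p=y+a-b\in Tb$. By monotonicity,

$$\langle\Delta y,\Delta b-\Delta a\rangle\ge\|\Delta a\|^2-\langle\Delta a,\Delta b\rangle+\|\Delta b\|^2\ge\tfrac34\max\{\|\Delta a\|^2,\|\Delta b-\Delta a\|^2\}.$$

Thus $G=\frac34(b-a)$ and $P=\frac34a$ form a definable dissipative pair, and (21) generates an orbit with $\gamma_k=\frac43$.

At $y=\zeta(t)$, we have $a-b=\varepsilon y$ and $p=(1+\varepsilon)y$, where $\varepsilon=2/(3t)$. This is (4) with $\mu=\varepsilon/(1+\varepsilon)$, $f=0$ and $e=\mu p$. By (24) and the continuity of $\zeta$, condition (10) holds for some $r$, and $a\to v$ along the path. Theorem 1 now gives the assertion.

*The algorithm* (22). Here there are $s\in Sa$ and $p\in Tb$ with

$$y-a=\sigma\big(s+\tfrac12(a-x)\big),\qquad2a-y-b=\sigma\big(p+\tfrac12(b-x)\big).\tag{25}$$

Monotonicity gives

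$$\langle\Delta y,\Delta a-\Delta b\rangle\ge\|\Delta a-\Delta b\|^2+\tfrac\sigma2\|\Delta a\|^2.$$

So $G=a-b$ and $P=\sqrt{\sigma/2}\,a$ form a definable dissipative pair. At $y=\zeta(t)$ we have $a-b=-y/(2t)$, and (25) becomes (4) with

$$\mu=\frac\sigma{2t},\qquad e=\Big(\frac1\sigma+\frac12\Big)(a-b),\qquad f=\frac{b-x}2+\frac{b-2a}\sigma.$$

Since $a-b=\mu(p+f)$, we have $\|a-b\|\le C\mu(1+\|a\|+\|p\|)$ for small $\mu$. Hence (23) holds. By (24) and (25), $a\to v$ along the path and $\|\zeta(t)\|=O(\sqrt t)$. Theorem 1 applies once more. □

## 5. Conclusions

For operators on $\mathbb R^m$ that are definable in an o-minimal structure, feasibility can replace the maximality of $A^*TA$. Under (15), the fixed point iteration then computes the resolvent of the variational composition in every metric, with a variation bound that is uniform over definable families. Theorems 3 and 4 show that feasibility alone is not enough for general monotone operators.

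Two questions remain. The constant in (16) comes from uniform finiteness, and we have not determined how it grows with the dimension and the degree in the semi-algebraic case. We also do not know a comparable hypothesis when $H_2$ is infinite-dimensional.
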